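# The Power of Dynamic Backtracking and Relevance-Bounded Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic backtracking retracts assignments out of order, and it discards a nogood as soon as more than one of the nogood's assignments is missing from the current partial solution. Relevance-bounded learning of order $k$ tolerates $k$ missing assignments. We compare the shortest runs of these methods on unsatisfiable problems. Dynamic backtracking, even with a free choice of culprit, restarts and propagation, is exactly as strong as depth-first search with two-way branching and the same consistency test. For every fixed $k$, order $k+1$ can be exponentially faster than order $k$ on problems with growing domains. On Boolean formulas, order 8 with out-of-order retraction can be exponentially faster than every stack-based search whose order is at most a small power of the formula size. Finally, some Boolean formulas can be refuted in linearly many steps with sublinear memory, yet need exponentially many steps at all such orders, however assignments are retracted. Here "exponential" means exponential in a fixed power of the problem size.

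## 1. Introduction

Suppose that two programs are asked to show that a map cannot be colored. The first uses depth-first search. To recolor a country, it must undo everything it has done since coloring that country. The second uses dynamic backtracking (Ginsberg, 1993). It can lift the color from one country and leave the rest alone, and it remembers each conclusion for as long as the colors on which that conclusion depends stay in place.

Now give both programs perfect advice about what to try next. How far ahead can the second one finish?

One would expect it to finish far ahead. It reuses its conclusions, so its reasoning does not have the shape of a tree. It was designed to keep the benefits of dependency-directed backtracking (Stallman & Sussman, 1977) without the cost in memory, and those benefits can be exponential.

Both of its ideas have since been taken further. Ginsberg asked which assignment a search should retract when it has a choice, and later algorithms widened that choice (Ginsberg & McAllester, 1994; Bliek, 1998). Such *lateral* movement continues to interest designers of satisfiability solvers (Coutelier, Hader, & Kovács, 2026). The memory rule became *relevance-bounded learning* (Bayardo & Miranker, 1996), which keeps a nogood while at most $k$ of its assignments are missing from the partial solution. We call $k$ the *order*. Rules of this kind were used in RELSAT and Chaff (Bayardo & Schrag, 1997; Moskewicz et al., 2001), and very small orders have been reported to perform about as well as unrestricted learning (see Dixon, Ginsberg, & Parkes, 2004).

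We determine what these ideas can save on unsatisfiable problems when all choices are made perfectly. There are four results.

1. The second program cannot finish ahead at all, provided that the first may branch on "$i=v$ or $i\ne v$" and uses the same consistency test. This holds whichever assignments are retracted (Theorem 3.3).
2. Each increase of the order by one can give an exponential saving, on problems with growing domains and arity $O(k)$ (Theorem 5.2).
3. Lateral movement can give an exponential saving at order 8. This holds on Boolean formulas with $\Theta(n^4)$ variables, against stack-based searches of order up to $n/8$ (Theorem 6.2).
4. On similar formulas, every order up to $n/8$ is exponentially worse than keeping a few well-chosen nogoods, with or without lateral movement (Theorem 6.3).

The first result extends work of Chen and van Beek (2001), who showed that a perfect variable ordering makes conflict-directed backjumping redundant. Their argument starts from the backjumping search tree, which a dynamic backtracker does not have. Baker (1994) showed that preserving intermediate work can be harmful, whereas we ask how much it can help.

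The closest earlier lower bounds on learning restrict either the length of the nogoods kept (Ben-Sasson & Johannsen, 2010) or their number (Beame, Beck, & Impagliazzo, 2016). Our lower bounds restrict neither. They require only that the nogoods stay close to an assignment, which may itself move arbitrarily.

Section 2 fixes the model. Section 3 treats dynamic backtracking, and Section 4 illustrates the argument. Section 5 separates the orders, Section 6 gives the two Boolean results, and Section 7 is a summary. The proofs are in the appendix.

## 2. Preliminaries

A constraint satisfaction problem (CSP) has finitely many variables $i$, each with a finite nonempty set $V_i$ of values, and a set of constraints, each on a nonempty set of variables. An *assignment* is a set of pairs $(i,v)$ with $v\in V_i$ and at most one pair for each variable.

A *forbidden tuple* is an assignment to the variables of a constraint that violates it. A *nogood* is an assignment contained in no solution. A CNF formula is a CSP in which each clause supplies one forbidden tuple.

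Our basic algorithm maintains an assignment $P$ and a store $M$ of nogoods. A nogood is *known* if it is a forbidden tuple or belongs to $M$. For an unassigned variable $i$, a known nogood $N$ *blocks* $(i,v)$ if
$$(i,v)\in N\subseteq P\cup\{(i,v)\}.$$
If every value of $i$ is blocked, $i$ is a *dead end*.

**Algorithm 2.1 (Relevance-bounded search of order $k$)** *Start with $P=M=\emptyset$. Make the following moves in any sequence, stopping if $P$ assigns every variable.*

1. Assign. *Add to $P$ an unblocked pair for an unassigned variable.*
2. Backtrack. *Choose a dead end $i$ and a blocking nogood $N_v$ for each $v\in V_i$. Add the* conflict set *$E=\bigcup_v\,(N_v-\{(i,v)\})$ to $M$. If $E=\emptyset$, report failure. Otherwise remove from $P$ one pair of $E$, the* culprit.
3. Erase. *Remove a pair from $P$ or a nogood from $M$.*

*After each move, delete from $M$ every $N$ with $|N-P|>k$.*

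Until failure is reported, $P$ contains no known nogood. Order 1 is the memory rule of dynamic backtracking, and order $\infty$ allows dependency-directed backtracking. Erasures allow backjumps and restarts. An upper bound for this algorithm will mean that some sequence of moves reports failure quickly.

For lower bounds we use a more generous model. Its inference rule is the usual resolution of nogoods (Mitchell, 1998).

**Definition 2.2** *An assignment $N$* follows from *$M$ if there is a variable $i$, not mentioned by $N$, such that for each $v\in V_i$ the set $N\cup\{(i,v)\}$ contains a forbidden tuple or a member of $M$.*

*A* refutation of length $T$ *is a sequence $(P_0,M_0),\dots,(P_T,M_T)$ of assignments and stores with $P_0=M_0=\emptyset$ and $\emptyset\in M_T$. Each $M_t$ has at most one member outside $M_{t-1}$, and that member follows from $M_{t-1}$.*

*The refutation is* $k$-relevant *if $|N-P_t|\le k$ for all $t$ and all $N\in M_t$. It is* stack-based *if the $P_t$ can be written as lists, each obtained from the previous one by appending a pair, deleting the last pair, or doing nothing.*

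A failing run of order $k$ with $T$ moves is a $k$-relevant refutation of length $T$. Clause-learning solvers fit the definition as well. Suppose that one keeps its trail as a stack, learns by resolving a conflict with reasons, and deletes a learned clause once more than $k$ of its literals are not false. Then it produces a stack-based $k$-relevant refutation, whether or not it restarts.

In general the $P_t$ need have nothing to do with the inferences. They could be saved phases, or the successive states of a local search.

## 3. Dynamic backtracking

Versions of dynamic backtracking differ in how much propagation they perform, so we make this a parameter. Given sets $A$ and $B$ of *asserted* and *denied* pairs, let $D(A,B)$ be the family of domains
$$D_i=\{v\in V_i:\ (i,v)\notin B,\text{ and }(i,v')\notin A\text{ for all }v'\ne v\}.$$

**Definition 3.1** *A* consistency test *rejects certain families of domains. It rejects every family with an empty domain, rejects no family that contains a solution, and continues to reject when domains shrink. The* basic test *rejects exactly when a domain is empty or some constraint has no allowed tuple within the domains.*

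*A* two-way tree *is a binary tree in which each branch point is labeled by a pair, asserted on its left branch and denied on its right. It is* closed *if the test rejects the domains at every leaf.*

A closed two-way tree is the record of a failed depth-first search with no learning and no backjumping.

An *explanation* $(p,X)$ says that the pair $p$ is impossible as long as the pairs in $X$ are assigned.

**Algorithm 3.2 (Dynamic backtracking with free choices)** *Start with $P=\emptyset$ and no explanations. Whenever a pair leaves $P$, discard every explanation $(p,X)$ that has this pair in $X$. Make the following moves in any sequence.*

1. Assign. *Add to $P$ a pair that has no explanation and whose variable is unassigned.*
2. Eliminate. *Choose a pair $p$, a set $A\subseteq P\cup\{p\}$ and stored explanations $(b_1,X_1),\dots,(b_m,X_m)$ such that the test rejects $D(A,\{b_1,\dots,b_m\})$. Store*
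$$\bigl(p,\ (A\cup X_1\cup\dots\cup X_m)-\{p\}\bigr),$$
*and remove $p$ from $P$ if it is there.*
3. Erase. *Remove a pair from $P$, or discard an explanation.*
4. Fail. *Report failure if the test rejects $D(\emptyset,B)$, where $B$ is the set of pairs with empty explanations.*

An elimination with $p\notin P$ is a propagation step. One with $p\in P$ is a backtrack with culprit $p$.

Order 1 of Algorithm 2.1 is a special case with the basic test. A stored nogood is an explanation for its one pair outside $P$. To perform a backtrack at $i$, we first eliminate the values blocked by forbidden tuples and then eliminate the culprit, which takes at most $|V_i|+1$ eliminations.

Ginsberg's algorithms are covered by letting the test also reject domains that force a nogood reported by his elimination mechanism. The basic test covers partial-order dynamic backtracking (Ginsberg & McAllester, 1994) and the maintenance of arc consistency with explanations (Jussien, Debruyne, & Boizumault, 2000).

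**Theorem 3.3** *Fix an unsatisfiable CSP and a consistency test. The least number of eliminations in a failing run of Algorithm 3.2 equals the least number of branch points in a closed two-way tree.*

Thus no rule for choosing culprits can produce a shorter refutation than depth-first search can. Such a rule may still be valuable as a way of finding a good branching order.

The words "two-way" matter when domains are large, since two-way trees can be exponentially smaller than trees that branch on all values of a variable at once (Hwang & Mitchell, 2005). For CNF formulas and the basic test, minimal closed trees are decision trees with a falsified clause at each leaf. These correspond to tree-like resolution refutations.

To draw a consequence, let $G$ be a directed acyclic graph. The formula $\mathrm{Peb}(G)$ has a variable for each vertex. Its clauses say that a vertex is true if all its predecessors are true, and that every sink is false. We use one published result.

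**Fact 3.4 (Ben-Sasson, Impagliazzo, & Wigderson, 2004)** *For infinitely many $n$ there is an $n$-vertex directed acyclic graph $G_n$ of in-degree at most two with the following property. If each variable of $\mathrm{Peb}(G_n)$ is replaced by the disjunction of two new variables, the resulting CNF formula has a resolution refutation with $O(n)$ steps, but every tree-like refutation has size $2^{\Omega(n/\log n)}$.*

By Theorem 3.3, dynamic backtracking with the basic test needs $2^{\Omega(n/\log n)}$ eliminations on these formulas, under every choice of variables, values, culprits and restarts.

## 4. An example

Consider the clauses
$$\neg a\vee\neg c,\qquad \neg b\vee\neg d,\qquad c\vee d,\qquad a\vee d,\qquad b.$$
In the following run, a letter stands for the pair that makes that variable true. We assign $a$ before step 1 and $b$ before step 2.

| step | $P$ before the step | clause | steps used | pair eliminated | explanation |
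|---|---|---|---|---|---|
| 1 | $a$ | $\neg a\vee\neg c$ | | $c$ | $\{a\}$ |
| 2 | $a,b$ | $\neg b\vee\neg d$ | | $d$ | $\{b\}$ |
| 3 | $a,b$ | $c\vee d$ | 1, 2 | $a$ | $\{b\}$ |
| 4 | $b$ | $a\vee d$ | 2, 3 | $b$ | $\emptyset$ |

The clause $b$ now causes failure. Step 3 retracts the older of two assignments, and step 2 is used twice.

To find the tree, make each step a child of the step that destroys its explanation. Step 1 becomes a child of step 3, and steps 2 and 3 become children of step 4. We then branch on parents before children, and on siblings in the order in which they occurred.

So we branch first on $b$. With $b$ true, we branch on $d$. With $d$ false, we branch on $a$, and with $a$ true, we branch on $c$. Each of the five leaves falsifies a clause. Both uses of step 2 lie below the single branch that denies $d$, so nothing has been duplicated.

## 5. Higher orders

The *depth* of an unsatisfiable CNF formula $F$ is the least height of a decision tree with a falsified clause at each leaf.

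We construct a CSP $F[k,q]$ by replacing each variable of $F$ with a *block* of $k+1$ variables, each taking values in $\{1,\dots,2q\}$. A block represents true when its sum is odd. Each clause becomes one constraint on the corresponding blocks. Parity substitutions are a standard way to make deep formulas hard for tree-like resolution (see Urquhart, 2011). With enough values, they also defeat relevance-bounded learning.

**Proposition 5.1** *Let $k,h\ge1$ be integers with $h<q$ and $kh+2\le\mathrm{depth}(F)$. Every $k$-relevant refutation of $F[k,q]$ has length at least $2^h$.*

A nogood about a single block has at most $k+1$ pairs, so a search of order $k+1$ can keep it forever. This makes the threshold exact.

**Theorem 5.2** *Fix $k\ge1$. For infinitely many $n$ there is an unsatisfiable CSP with $(k+1)n$ variables, $2n$ values per variable and arity at most $3(k+1)$ such that:*

1. *Algorithm 2.1 of order $k+1$ has a failing run with $O(n^{3k+4})$ moves;*
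2. *every $k$-relevant refutation has length $2^{\Omega(n/\log n)}$.*

## 6. Lateral movement

We now construct Boolean formulas in which a long word is relayed along a path. Let $n$ be a sufficiently large multiple of 100, and write $[n]=\{1,\dots,n\}$. There are three ingredients.

The first is a list of *patterns*,
$$c_1=0^n,\qquad c_2=1^n,\qquad c_3=0^{n/2}1^{n/2}.$$
Any two of them differ in at least $n/2$ positions.

The second is a *selector* $x$ with $m\ge2$ options. It consists of Boolean variables $x_1,\dots,x_{m-1}$. For $1\le j\le m$, we write $[x=j]$ for the assignment $\{x_{j-1}=1,\ x_j=0\}$, omitting $x_0$ and $x_m$. Every setting of the variables contains at least one of these assignments. The *standard setting* for $j$ makes exactly the first $j-1$ variables true, and it contains $[x=j]$ alone.

The third is a constant-degree expander. We fix sets $\Gamma(y)\subseteq[n]$ for $y\in[n]$, with $y\in\Gamma(y)$ and $|\Gamma(y)|\le401$. For $Y\subseteq[n]$, put $Y^+=\{y:\Gamma(y)\cap Y\ne\emptyset\}$. We require that
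$$|Y|\ge n/16\quad\Longrightarrow\quad|Y^+|>15n/16.\tag{1}$$
Such sets exist by Lemma A.2.

**Definition 6.1** *For $r\in\{2,3\}$, the formula $\mathrm{Relay}(n,r)$ has* sites *arranged in layers $0,\dots,n^2$. Layer 0 contains one site, the* root, *and every other layer contains $n$ sites. A site $u$ has:*

- *an activity bit $a_u$;*
- *a word $z_u=(z_{u,1},\dots,z_{u,n})$ of bits;*
- *a selector $s_u$ with $r$ options, naming a pattern;*
- *a selector $f_u$ with $n$ options, naming a site in the next layer or, if $u$ is in the last layer, a position in $[n]$.*

*Write*
$$G(u,j)=\{a_u=1\}\cup[s_u=j]\cup\{z_{u,y}=c_j(y):y\in[n]\}.$$
*Unit clauses assert every pair of $G(\mathrm{root},1)$. For each site $u$, each $u'$ in the next layer, all $j,j'\le r$ and all $y\in[n]$, there are clauses*
$$a_u\wedge[f_u=u']\ \supset\ a_{u'},\tag{2}$$
$$a_u\wedge[f_u=u']\wedge[s_u=j]\wedge[s_{u'}=j']\wedge\bigwedge_{x\in\Gamma(y)}\bigl(z_{u,x}=c_j(x)\bigr)\ \supset\ z_{u',y}=c_{j'}(y).\tag{3}$$
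*For each $u$ in the last layer, each $j\le r$ and each $y\in[n]$, there is a clause*
$$a_u\wedge[f_u=y]\wedge[s_u=j]\ \supset\ z_{u,y}\ne c_j(y).\tag{4}$$

The formula has $\Theta(n^4)$ variables and $\Theta(n^5)$ clauses of bounded length. To see that it is unsatisfiable, note that the root is active and its word is a pattern that it selects. By (2) and (3), this property passes to any site at which it points, and so on to the last layer. There (4) forbids it.

The construction adapts the colored local search formulas used by Thapen (2016). The choice of pattern at each site is what creates the difficulty for relevance.

**Theorem 6.2** *Algorithm 2.1 of order 8 has a failing run with $O(n^7)$ moves on $\mathrm{Relay}(n,2)$. Every stack-based $(n/8)$-relevant refutation of this formula has length greater than $2^{n/100}$.*

The short run works in just the way that dynamic backtracking was meant to. It proves that the assignments $G(u,j)$ are nogoods, starting from the last layer. To handle one pattern at a given layer, it needs the nogoods for both patterns at the next, and these cannot be relevant at the same time.

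Handling each layer by two recursive calls would take exponential time. But a lateral search can change the words in one layer while leaving all later layers as they are. One of the two calls is then already done.

With three patterns, this saving is no longer enough.

**Theorem 6.3** *Algorithm 2.1 of order $\infty$ has a failing run on $\mathrm{Relay}(n,3)$ that makes $O(n^5)$ moves and stores at most $O(n^2)$ nogoods at a time, each with $O(n)$ pairs. Every $(n/8)$-relevant refutation of this formula has length greater than $2^{n/100}$.*

The short run has linear length, and its whole store is smaller than the number of variables. The lower bound permits a store of any size. The exponential loss therefore comes entirely from using relevance to decide what to keep.

## 7. Summary

### 7.1 Why it works

At order 1, a conclusion can shed an assumption only when that assumption is refuted. At that moment, every other conclusion depending on the assumption disappears. The useful part of a run is therefore nested by the times at which assignments end, even if it is not nested by the times at which they begin. This nesting gives the tree of Theorem 3.3.

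At higher orders a nogood can outlive an assumption, and we need a different argument. We read the refutation backward as a series of questions put to an adversary, as is usual in proof complexity (Pudlák, 2000). Our adversary knows the whole sequence $P_t$. It chooses answers that will be irrelevant at certain deadlines, forcing the refutation to forget them.

No answer can be irrelevant at all times. However, $T$ steps can be organized into about $\log_2T$ scales, and a few deadlines per answer are enough to limit the progress made at each scale. A problem that requires much progress then requires many scales, so $T$ is exponential.

### 7.2 Future work

Lateral movement does not shorten the best refutations of Algorithm 3.2, but it can shorten refutations exponentially at order 8. We do not know whether order 2 already suffices. Nor do we know whether Theorem 5.2 holds with Boolean domains.

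Our upper bounds exhibit short runs, which make use of voluntary erasures. It remains to find heuristics that produce such runs. Theorem 6.2 suggests that out-of-order retraction and the deletion policy should be designed together.

## A. Proofs

**Theorem 3.3** *For a fixed unsatisfiable CSP and consistency test, the least number of eliminations in a failing run of Algorithm 3.2 equals the least number of branch points in a closed two-way tree.*

**Proof.** We convert in each direction.

**From runs to trees.** Number the eliminations $1,\dots,T$, and call the final failure step $T+1$. Let $(p_t,X_t)$ be the explanation stored at step $t\le T$, and let $A_t$ be the set $A$ chosen there.

Say that $t$ *uses* $s$ if it uses the explanation stored at $s$. Step $T+1$ uses only empty explanations. Call $s$ *useful* if there is a chain $s=s_0<\dots<s_m=T+1$ in which each step is used by the next. From now on we consider only useful steps.

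For $s\le T$ and $a\in X_s$, let $e(s,a)$ be the first move after $s$ at which $a$ leaves $P$. Fix a chain from $s$. Its last explanation is empty, so there is a first elimination $s_j$ on it with $a\notin X_{s_j}$. The rule for forming explanations forces $a=p_{s_j}$.

All earlier explanations on the chain contain $a$, and each survives until it is used. Hence $a$ remains in $P$ from $s$ until $s_j$, when it leaves. We have shown:

> (∗) The move $e(s,a)$ is an elimination of $a$ on the chain, and $a$ belongs to all earlier explanations on the chain.

Define the *parent* of $s$ to be the earliest of the steps $e(s,a)$ for $a\in X_s$, or $T+1$ if $X_s=\emptyset$. This makes the useful steps into a rooted tree in which parents are later than their children.

We claim that each $e(s,a)$ is a proper ancestor of $s$, and argue by downward induction on $s$. Let $t$ be the parent of $s$. If $e(s,a)\ne t$, then $e(s,a)$ comes after $t$ on the chain. By (∗), $a\in X_t$ and $e(t,a)=e(s,a)$, so the inductive hypothesis applies. In particular,
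$$X_s\subseteq\{p_t:\ t\le T\text{ is a proper ancestor of }s\}.\tag{5}$$

For a step $t$ with children $s_1<\dots<s_m$, define a two-way tree $\mathcal T(t)$ as follows. Branch on $p_{s_1}$, placing $\mathcal T(s_1)$ on the left. On the right, branch on $p_{s_2}$, placing $\mathcal T(s_2)$ on the left, and continue in this way. End on the right with a leaf $L_t$. The tree $\mathcal T(T+1)$ has one branch point for each useful elimination.

It remains to check that this tree is closed. The pairs asserted at $L_t$ are the $p_{t'}$ for which $t'\le T$ is $t$ or an ancestor of $t$. For $t\le T$ these include $A_t$, by (5) and because $A_t\subseteq X_t\cup\{p_t\}$.

Now suppose that $t$ uses $s$. Then the parent of $s$ is $t$ or an ancestor of $t$. This is immediate if $X_s=\emptyset$. Otherwise the parent is $e(s,a)$ for some $a\in X_s$, and $a$ stays in $P$ from $s$ until $t$. Either $a=p_t$, in which case $e(s,a)=t$, or $a\in X_t$, in which case $e(s,a)=e(t,a)$ is an ancestor of $t$.

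Since $s<t$, it follows that $s$ is a child of $t$, or an earlier sibling of $t$ or of one of its ancestors. In each case $p_s$ is denied at $L_t$. The domains at $L_t$ are therefore contained in those rejected at step $t$, and the test rejects them too.

**From trees to runs.** Take a smallest closed tree. At a branch point labeled $(i,v)$ we have $v\in D_i$ and $|D_i|\ge2$. Otherwise one child would have the same domains as the branch point, and its subtree could replace it.

Traverse the tree left first. We keep $P$ equal to the set of asserted pairs, and we store one explanation for each denied pair, consisting of the pairs asserted above its branch point.

At a branch point, assign its pair; this is legal by the preceding observation. At a leaf with $P\ne\emptyset$, eliminate the most recently asserted pair, using $A=P$ and all stored explanations. This gives the state required at the right child of that pair's branch point. At the leaf with $P=\emptyset$, fail. There is one elimination per branch point. □

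The remaining lower bounds share a construction. Given a refutation of length $T$, reverse time by putting $Q_\tau=P_{T-\tau}$. The *backward walk* chooses nogoods $R_\tau\in M_{T-\tau}$, starting with $R_0=\emptyset$.

At step $\tau\ge1$, if $R_{\tau-1}\in M_{T-\tau}$, put $R_\tau=R_{\tau-1}$. Otherwise $R_{\tau-1}$ follows from $M_{T-\tau}$ by way of a variable $i$ that it does not mention. The walk *asks for* $i$, and we answer with a value $v$. The answer is *safe* if $R_{\tau-1}\cup\{(i,v)\}$ contains no forbidden tuple. In that case this set contains a member of $M_{T-\tau}$, which becomes $R_\tau$.

**Lemma A.1** *No method of answering is safe throughout the backward walk. If the refutation is $k$-relevant, then $|R_\tau-Q_\tau|\le k$ whenever $R_\tau$ is defined.*

**Proof.** A walk with only safe answers would produce a member of $M_0=\emptyset$. The second statement is the definition of relevance. □

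**Proposition 5.1** *If $k,h\ge1$, $h<q$ and $kh+2\le\mathrm{depth}(F)$, every $k$-relevant refutation of $F[k,q]$ has length at least $2^h$.*

**Proof.** Suppose that $T<2^h$. For $1\le\tau\le T$, obtain $\tau^-$ by clearing the lowest 1 in the binary expansion of $\tau$. Call the interval $(\tau^-,\tau]$ the *window* of $\tau$. These are the intervals of Fenwick (1994).

Windows of equal length are disjoint, so each step belongs to at most $h$ windows. Also, $\tau^-$ is obtained from $\tau-1$ by clearing the lowest 1 zero or more times.

When the walk asks for $i$ at step $\tau$, we will answer with a value $v$ such that $(i,v)\notin Q_\sigma$ for every $\sigma$ whose window contains $\tau$. This excludes at most $h<q$ values, so both parities remain available. Every pair of $R_\tau-R_{\tau^-}$ was given as an answer during the window of $\tau$, and so lies outside $Q_\tau$. Hence
$$|R_\tau-R_{\tau^-}|\le k.\tag{6}$$

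Call a partial truth assignment $\alpha$ for $F$ *tenable* if
$$\mathrm{depth}(F|_\alpha)\ge\mathrm{depth}(F)-|\alpha|.$$
A tenable assignment has a tenable extension to any further variable, since otherwise querying that variable would give too shallow a tree. A tenable assignment of size at most $kh+1$ falsifies no clause.

Starting from $\alpha_0=\emptyset$, we construct tenable assignments $\alpha_\tau$ with these properties:

1. For $\tau\ge1$, $\alpha_\tau$ extends $\alpha_{\tau^-}$ by at most $k$ variables.
2. $\alpha_\tau$ assigns every variable whose block is mentioned by $R_\tau$.
3. Every block completely assigned by $R_\tau$ represents the value given by $\alpha_\tau$.

Property 1 implies that $|\alpha_\tau|\le kh$ and that $\alpha_{\tau^-}\subseteq\alpha_{\tau-1}$.

Consider step $\tau$. If no question is asked, let $\beta=\alpha_{\tau-1}$. If the walk asks for a variable in the block of $x$, let $\beta$ be a tenable extension of $\alpha_{\tau-1}$ that assigns $x$ and nothing else new. Answer according to the rule above. If the answer completes the block, choose its parity so that the block represents $\beta(x)$.

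All complete blocks now agree with $\beta$, and $|\beta|\le kh+1$. The answer is therefore safe.

By (6), we can extend $\alpha_{\tau^-}$ tenably by at most $k$ variables so as to cover all blocks mentioned by $R_\tau$. Call the result $\alpha_\tau$. It has properties 1 and 2.

For property 3, a complete block of $R_\tau$ has $k+1$ pairs, so by (6) one of them lies in $R_{\tau^-}$. The block's variable is thus already assigned by $\alpha_{\tau^-}$. Both $\beta$ and $\alpha_\tau$ extend $\alpha_{\tau^-}$, so they agree on this variable.

Every answer is safe, contradicting Lemma A.1. □

**Theorem 5.2** *For fixed $k\ge1$ and infinitely many $n$, there is a CSP with $(k+1)n$ variables, $2n$ values and arity at most $3(k+1)$ on which order $k+1$ can fail in $O(n^{3k+4})$ moves, while every $k$-relevant refutation has length $2^{\Omega(n/\log n)}$.*

**Proof.** Take $F[k,n]$, where $F=\mathrm{Peb}(G_n)$. A decision tree of height $d$ for $F$ gives one of height $2d$ for the substituted formula of Fact 3.4. Thus $\mathrm{depth}(F)=\Omega(n/\log n)$. The lower bound follows from Proposition 5.1 with $h=\lfloor(\mathrm{depth}(F)-2)/k\rfloor<n$.

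For the upper bound, call a known nogood *permanent* if it is a forbidden tuple or has at most $k+1$ pairs. We never erase one. Suppose that $S$ is a set of unassigned variables such that every extension of $P$ to $S$ contains a permanent nogood. We claim that $O((2n)^{|S|})$ moves reach a dead end with the same $P$, without ever removing a pair of $P$.

Since $P$ contains no known nogood, $S$ is nonempty. Choose $i\in S$ and consider its values $v$ in turn. If $(i,v)$ is not blocked, assign it and apply induction to $S-\{i\}$. This gives a dead end with some conflict set $E$.

If $(i,v)\notin E$, erase $(i,v)$; the dead end persists and we are done. Otherwise backtrack with culprit $(i,v)$, which then stays blocked while $P$ is intact. When all values have been considered, $i$ is a dead end. This proves the claim.

Now process the vertices in topological order. For each vertex, we arrange that every assignment $A$ representing false on its block contains a permanent nogood. Empty $P$ and assign the pairs of $A$ one at a time. If one is blocked, $A$ already contains such a nogood.

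Otherwise apply the claim to the blocks of the predecessors. Its hypothesis holds because every extension either makes a predecessor false or violates the constraint of the vertex. A backtrack then stores a subset of $A$, or reports failure.

Finally, empty $P$, apply the claim to the block of a sink, and fail. The total is $O(n(2n)^{3k+3})$ moves. □

**Lemma A.2** *There are sets $\Gamma(y)$ with $y\in\Gamma(y)$ and $|\Gamma(y)|\le401$ that satisfy (1).*

**Proof.** Let $\Gamma(y)$ consist of $y$ and 400 independent uniform samples from $[n]$. If (1) fails, there are sets $Y$ and $Z$, each of size at least $n/16$, such that no sample for a member of $Z$ lies in $Y$. The probability of this is at most $4^n(15/16)^{25n}\le(4e^{-25/16})^n<1$. □

The next lemma is the only place where we use the difference between a stack and lateral movement.

**Lemma A.3** *Consider a refutation of length $T\le2^h$. There are partitions $\Pi_0,\dots,\Pi_h$ of $\{1,\dots,T\}$ into intervals, each refining the previous one, such that $\Pi_0$ has one interval and $\Pi_h$ consists of singletons. Moreover, for $1\le m\le h$, each $I\in\Pi_{m-1}$ has two total assignments, its* guides, *such that for every $J\in\Pi_m$ with $J\subseteq I$, some guide of $I$ contains $Q_{\max J}$. If the refutation is stack-based, the partitions can be chosen so that one guide per interval suffices.*

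**Proof.** It is enough to split each interval $I$ into pieces of size at most $\lceil|I|/2\rceil$ and to supply guides. Let $\mu$ be the $\lceil|I|/2\rceil$-th element of $I$. In general, cut after $\mu$ and take total extensions of $Q_\mu$ and $Q_{\max I}$ as guides.

In the stack-based case we maintain an extra property of every interval $I$: the list $Q_{\max I}$ is a prefix of $Q_\tau$ for all $\tau\in I$. This holds initially because $Q_T=\emptyset$.

Cut $I$ after every $\tau$ for which $Q_\tau$ is a prefix of $Q_\mu$. These steps include $\mu$ and $\max I$. The pieces are therefore small enough, and any total extension of $Q_\mu$ serves as the only guide.

Let $J$ be a piece. If $\tau\in J$ and $\tau<\max J$, then $Q_\tau$ is not a prefix of $Q_\mu$. Appending a pair to it, or deleting its last pair, does not change its longest common prefix with $Q_\mu$. This common prefix is thus constant on $J$, and it equals $Q_{\max J}$. So $J$ has the extra property. □

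**Theorems 6.2 and 6.3** *On $\mathrm{Relay}(n,2)$, order 8 can fail in $O(n^7)$ moves, but stack-based $(n/8)$-relevant refutations have length greater than $2^{n/100}$. On $\mathrm{Relay}(n,3)$, order $\infty$ can fail in $O(n^5)$ moves while storing $O(n^2)$ nogoods of size $O(n)$, but all $(n/8)$-relevant refutations have length greater than $2^{n/100}$.*

**Proof.** We give two subroutines, then the two short runs, and then a lower bound argument common to both theorems.

**Subroutines.** Pairs for the variables $z_{u,y}$ are *word pairs*, and all others are *control pairs*. A layer *shows* $j$ if $P$ sets $z_u=c_j$ for all its sites $u$. The root will only ever show 1. For $u'$ in the layer after $u$, put
$$H(u,j,u',j')=G(u,j)\cup[f_u=u']\cup\{a_{u'}=1\}\cup[s_{u'}=j'].$$
This assignment does not mention the word of $u'$.

Between subroutines, $P$ contains only word pairs and $M$ contains only nogoods of the forms $G$ and $H$. Apart from the tuples of the root's unit clauses, every known nogood contains a control pair. A layer can therefore be made to show a pattern in $O(n^2)$ moves.

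*Transfer.* Suppose that the layers of $u$ and $u'$ show $j$ and $j'$, that $G(u',j')$ is stored, and that neither $G(u,j)$ nor $H=H(u,j,u',j')$ is stored. We derive $H$ in $O(n)$ moves.

Let $B$ be the current assignment, and let $C$ be the control pairs of $H$. The only known nogood contained in $B\cup C$ is $N_0=G(u',j')$. Indeed, a nogood of the form $H$ or a tuple of (2)–(4) mentions a selector $f$, and $B\cup C$ supplies only $[f_u=u']$; the corresponding instances of (2) and (3) are not violated. Erase the pair for $z_{u',1}$ and assign $C$.

For $y=1,\dots,n$, the variable $z_{u',y}$ is now a dead end. The value $c_{j'}(y)$ is blocked by $N_{y-1}$, and the other value is blocked by (3). Backtrack, and call the conflict set $N_y$.

If $y<n$, take the pair for $z_{u',y+1}$ as culprit, and then restore the pair for $z_{u',y}$. This is legal because all of $N_0,\dots,N_y$ mention $z_{u',y+1}$.

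Since $y\in\Gamma(y)$ for every $y$, we finish with $N_n=H$. Take $a_{u'}=1$ as the last culprit, erase the rest of $C$, restore $z_{u',n}$, and discard $N_1,\dots,N_{n-1}$.

*Collect.* Suppose that the layer of $u$ shows $j$ and $G(u,j)$ is not stored. Suppose also that $u$ is in the last layer or that all the nogoods $H(u,j,u',j')$ are stored. We derive $G(u,j)$ in $O(n)$ moves.

Assign $a_u=1$ and $[s_u=j]$. Search depth-first on the variables $x_1,\dots,x_{n-1}$ of $f_u$, trying 0 first and stopping when an option is selected.

In the last layer, option $y$ is blocked by (4). In any other layer, for option $u'$, assign $a_{u'}=1$ and search on the variables of $s_{u'}$ in the same way. Use the nogoods $H(u,j,u',j')$ to block its options. Backtracking to $a_{u'}$ and using (2) gives the conflict set $G(u,j)\cup[f_u=u']$.

No assignment in this search is blocked earlier than described. A previously known nogood can first apply when an option of $s_{u'}$ is completed, when $a_{u'}=0$, or when (4) applies. The nogoods learned for an earlier option of $f_u$ each contain a pair $x_l=0$ that has since been reversed.

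Now backtrack through $x_{n-1},\dots,x_1$. Each conflict set has at most one pair for $f_u$, and the last is exactly $G(u,j)$. Take $a_u=1$ as culprit, erase the remaining control pairs, and discard the intermediate nogoods and the nogoods $H(u,j,\cdot,\cdot)$.

If $u$ is the root, we finish the run in place of this cleanup. The culprit's variable is a dead end, because of $G(\mathrm{root},1)$ and a unit clause. Each further backtrack removes one more pair from the conflict set in the same way, until failure is reported.

**The run for $r=3$.** Process the layers $\ell=n^2,\dots,0$. For each pattern $j$ (only $j=1$ at the root), make layer $\ell$ show $j$. Unless $\ell$ is last, make layer $\ell+1$ show each pattern in turn, and transfer for all pairs of sites in the two layers. Then collect at every site of layer $\ell$.

When layer $\ell$ is finished, discard the nogoods of layer $\ell+1$. Each layer takes $O(n^3)$ moves, and at most $O(n^2)$ nogoods of size $O(n)$ are stored at once.

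**The run for $r=2$.** Call a layer *ready* if it shows some $j$ and $G(u,j)$ is stored for all its sites. The following procedure $\mathrm{Switch}(\ell,j)$ assumes that all layers after $\ell$ are ready. It leaves them ready and makes layer $\ell$ ready with pattern $j$.

1. Discard the nogoods $G$ of layer $\ell$, and make that layer show $j$.
2. If $\ell$ is not last, transfer for all pairs of sites in layers $\ell$ and $\ell+1$. Call $\mathrm{Switch}(\ell+1,j')$, where $j'$ is the pattern that layer $\ell+1$ does not currently show. Then transfer for all pairs again.
3. Collect at every site of layer $\ell$.

Call $\mathrm{Switch}(\ell,1)$ for $\ell=n^2,\dots,0$. Each call makes at most one recursive call and $O(n^3)$ moves of its own, so the total is $O(n^7)$.

Since $r=2$, every stored nogood has at most six control pairs. Its word pairs agree with the patterns currently shown, because a layer changes pattern only when no stored nogood mentions its words. A transfer removes at most two word pairs from $P$ at a time. Thus $|N-P|\le8$ for every stored $N$ throughout, and order 8 deletes nothing that we need.

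**The restriction.** We turn to the lower bounds. Put
$$h=n/100,\qquad w=3h,\qquad W=w+1,$$
so that $2w<n/4$ and $hW<n^2$. Suppose that there is an $(n/8)$-relevant refutation of length $T\le2^h$, and that it is stack-based if $r=2$. Lemma A.3 gives partitions with $r-1$ guides per interval.

We first switch sites off at random, following Dantchev and Riis (2003). The root is *on*, and every other site is independently on or off with probability $1/2$. Define an assignment $\rho$ as follows. At an on site, set only $a_u=1$. At an off site, set $a_u=0$ and give all its other variables independent random values.

A given pair at a nonroot site is contradicted by $\rho$ with probability at least $1/4$, independently across sites. At most $T$ nogoods are ever stored. The probability that one of them mentions at least $w$ nonroot sites and is not contradicted is thus at most
$$2^h(3/4)^{3h}=(27/32)^h.$$
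By Hoeffding's inequality, the probability that some nonroot layer has fewer than $n/4$ on sites is at most $n^2e^{-n/8}$.

We can therefore fix $\rho$ so that every nonroot layer has at least $n/4$ on sites, and every stored nogood consistent with $\rho$ mentions at most $w$ sites.

**The invariant.** We give safe answers in the backward walk. Between steps, let $U$ be the set of on sites mentioned by the current nogood $R_\tau$. For each $u\in U$ we keep a pattern index $j(u)\le r$, an option $f(u)$, and an *error set* $Y(u)\subseteq[n]$.

These data determine all variables of $u$. We set $a_u=1$, give the selectors their standard settings, and let $z_u$ differ from $c_{j(u)}$ exactly on $Y(u)$. Let $\theta$ be the union of $\rho$ and these settings.

Call $u\in U$ *clean* if $Y(u)=\emptyset$ and *dirty* if $|Y(u)|\ge n/16$. We maintain the following conditions, which hold initially because $R_0$ and $U$ are empty.

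(a) $R_\tau\subseteq\theta$. In particular, $|U|\le w$.

(b) Every site of $U$ is clean or dirty. If the root is in $U$, it is clean and has index 1. A site $u\in U$ in the last layer has $f(u)\in Y(u)$.

(c) For the sites $u\in U$ outside the last layer, the $f(u)$ are distinct on sites. If $f(u)\in U$, then $Y(f(u))\subseteq Y(u)^+$.

(d) If $1\le m\le h$ and step $\tau$ ends an interval of $\Pi_m$, then after that step every clean site lies in a layer numbered less than $mW$.

Conditions (b) and (c) ensure that $\theta$ contains no forbidden tuple. The unit clauses are respected by (b). A forbidden tuple of (2), (3) or (4) contains $a_u=1$ and mentions $f_u$, so it would require $u\in U$ and the option $f(u)$. Clause (2) is then satisfied because $f(u)$ is on, and (4) is satisfied by (b). Violating (3) would require $f(u)\in U$ and a position $y\in Y(f(u))$ with $\Gamma(y)\cap Y(u)=\emptyset$, contrary to (c).

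**Answering a question.** For $1\le m\le h$, let *band* $m$ consist of layers $(m-1)W+1,\dots,mW$. Say that a pattern is *far* from a guide at $u$ if it differs from the guide's value for $z_u$ in at least $n/4$ positions. At most one pattern fails to be far from a given guide. So one of the $r$ patterns is far from all $r-1$ guides of any interval.

If the walk asks for a variable at an off site or a site of $U$, answer according to $\theta$. Otherwise it asks about an on site $u\notin U$. We *open* $u$, adding it to $U$ with the following data, and then answer according to $\theta$.

- If $u$ is in band $m$, choose $c_{j(u)}$ far at $u$ from all guides of the interval of $\Pi_{m-1}$ that contains the current step. Otherwise put $j(u)=1$.
- If $u$ is the root, put $Y(u)=\emptyset$. If some $\bar u\in U$ points at $u$, put $Y(u)=Y(\bar u)^+$; there is at most one such $\bar u$ by (c). Otherwise put $Y(u)=[n]$. By (1), $u$ is clean or dirty.
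- If $u$ is not in the last layer, let $f(u)$ be an on site of the next layer that is neither in $U$ nor pointed at from $U$. At most $2w<n/4$ sites are excluded, so one is available. If $u$ is in the last layer, choose $f(u)\in Y(u)$.

To see that the last choice is possible, note that every step ends an interval of $\Pi_h$. By (d) at the previous step, a newly opened clean site has layer at most $hW<n^2$. A site in the last layer is therefore dirty.

Conditions (b) and (c) still hold, so the answer is safe. Once $R_\tau$ is determined, drop from $U$ all sites that it does not mention. Conditions (a)–(c) now hold, and all clean sites have layer at most $hW$.

**Restoring (d).** We do this at every step $\tau$, whether or not a question was asked. Let $m\ge1$ be least such that $\tau$ ends an interval of $\Pi_m$. Since $|U|<W$, some layer $\ell$ of band $m$ contains no site of $U$. We make all clean sites beyond layer $\ell$ dirty, in order of increasing layer. This will establish (d) for $m$, and hence for all larger indices.

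Let $u$ be such a site. It lies in a band $m'$ with $m\le m'\le h$. Let $I$ be the interval of $\Pi_{m'-1}$ containing $\tau$.

We claim that $u$ was last opened during $I$. This is clear if $I$ begins at step 1. Otherwise $m'\ge2$, and step $\min I-1$ ends an interval of $\Pi_{m'-1}$. By (d), no site of band $m'$ was clean after that step. A dirty site never becomes clean while it remains in $U$, so the claim follows.

Consequently $c_{j(u)}$ is far at $u$ from every guide of $I$. Since $m'\ge m$, step $\tau$ ends an interval of $\Pi_{m'}$, and so one of these guides contains $Q_\tau$. Consider the positions, at least $n/4$ in number, where this guide differs from $c_{j(u)}$.

Because $u$ is clean, each such position mentioned by $R_\tau$ contributes a pair to $R_\tau-Q_\tau$. By relevance, at most $n/8$ of them are mentioned. Thus the set $Z$ of positions of $z_u$ not mentioned by $R_\tau$ has size at least $n/8$.

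If no site of $U$ points at $u$, put $Y(u)=Z$. Otherwise let $\bar u\in U$ point at $u$. Since layer $\ell$ contains no site of $U$, the site $\bar u$ also lies beyond $\ell$, and it is dirty by now. Put
$$Y(u)=Z\cap Y(\bar u)^+.$$
By (1), this set has size at least $n/8-n/16=n/16$.

In either case $u$ becomes dirty, so (b) is preserved. We changed only variables not mentioned by $R_\tau$, so (a) is preserved. Condition (c) holds for the pointer into $u$ by construction, and for the pointer out of $u$ because $Y(u)$ has only grown.

The invariant therefore persists through the whole walk, and every answer is safe. This contradicts Lemma A.1, so $T>2^{n/100}$. □

## References

Baker, A. B. (1994). The hazards of fancy backtracking. In *Proceedings of AAAI-94*, 288–293.

Bayardo, R. J., & Miranker, D. P. (1996). A complexity analysis of space-bounded learning algorithms for the constraint satisfaction problem. In *Proceedings of AAAI-96*.

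Bayardo, R. J., & Schrag, R. C. (1997). Using CSP look-back techniques to solve real-world SAT instances. In *Proceedings of AAAI-97*.

Beame, P., Beck, C., & Impagliazzo, R. (2016). Time-space trade-offs in resolution: Superpolynomial lower bounds for superlinear space. *SIAM Journal on Computing, 45*.

Ben-Sasson, E., Impagliazzo, R., & Wigderson, A. (2004). Near optimal separation of tree-like and general resolution. *Combinatorica, 24*.

Ben-Sasson, E., & Johannsen, J. (2010). Lower bounds for width-restricted clause learning on small width formulas. ECCC Report TR10-085.

Bliek, C. (1998). Generalizing partial order and dynamic backtracking. In *Proceedings of AAAI-98*.

Chen, X., & van Beek, P. (2001). Conflict-directed backjumping revisited. *Journal of Artificial Intelligence Research, 14*, 53–81.

Coutelier, R., Hader, T., & Kovács, L. (2026). Generalizing CDCL with graph backtracking. arXiv:2605.28220.

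Dantchev, S., & Riis, S. (2003). On relativisation and complexity gap for resolution-based proof systems. In *Proceedings of CSL 2003*.

Dixon, H. E., Ginsberg, M. L., & Parkes, A. J. (2004). Generalizing Boolean satisfiability I: Background and survey of existing work. *Journal of Artificial Intelligence Research, 21*.

Fenwick, P. M. (1994). A new data structure for cumulative frequency tables. *Software: Practice and Experience, 24*.

Ginsberg, M. L. (1993). Dynamic backtracking. *Journal of Artificial Intelligence Research, 1*, 25–46.

Ginsberg, M. L., & McAllester, D. A. (1994). GSAT and dynamic backtracking. In *Proceedings of KR-94*.

Hwang, J., & Mitchell, D. G. (2005). 2-way vs. d-way branching for CSP. In *Proceedings of CP 2005*.

Jussien, N., Debruyne, R., & Boizumault, P. (2000). Maintaining arc-consistency within dynamic backtracking. In *Proceedings of CP 2000*.

Mitchell, D. G. (1998). Hard problems for CSP algorithms. In *Proceedings of AAAI-98*.

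Moskewicz, M., Madigan, C., Zhao, Y., Zhang, L., & Malik, S. (2001). Chaff: Engineering an efficient SAT solver. In *Proceedings of DAC 2001*.

Pudlák, P. (2000). Proofs as games. *American Mathematical Monthly, 107*.

Stallman, R. M., & Sussman, G. J. (1977). Forward reasoning and dependency-directed backtracking in a system for computer-aided circuit analysis. *Artificial Intelligence, 9*.

Thapen, N. (2016). A tradeoff between length and width in resolution. *Theory of Computing, 12*.

Urquhart, A. (2011). The depth of resolution proofs. *Studia Logica, 99*.
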